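# Conservative and universal amplitude dynamics of neural mass models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cooray, Rosch and Friston describe the slow amplitude modulations of a neural mass model as a gradient flow, whose wells are semi-stable cortical states. Their wells come from a current-to-current coupling that changes sign several times. We ask whether such states can exist when the current coupling, like the potential coupling, is a sigmoid. We consider weakly coupled populations with Diophantine frequencies and self-connections of second order. In this regime we obtain the second order amplitude flow in closed form and prove a dichotomy. If the two sigmoids are proportional, the flow is a volume-preserving system of Volterra's predator–prey type for every connectivity matrix, and it is never multi-stable. If they are not proportional, however slightly, suitable weights and frequencies make the four-population canonical microcircuit bistable. Larger networks then reproduce any prescribed inward-pointing flow on a ball of amplitudes, with an arbitrarily small error in the velocity that holds for all time in the unaveraged model. Over an explicit range of weak noise, mean exit times from compact sets of positive amplitudes are at most diffusive in the first case, and can be exponentially long in the second. At this order, the possibility of semi-stable states is therefore decided by the relative shape of the two coupling functions.

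# Introduction

Cortical rhythms wax and wane much more slowly than they oscillate. Neural mass models, such as the canonical microcircuit (CMC), offer a way of relating these modulations to synaptic connectivity [1,2]. At finite coupling strength, bifurcation analysis shows that rest and oscillation can coexist in models of this kind [3]. At weak coupling, one can average over the fast phases and work directly with the amplitudes [4].

Cooray, Rosch and Friston took the second route [5]. Their populations are harmonic oscillators, coupled through a function $S$ of the potentials and a function $P$ of the currents. At first order each amplitude follows its own gradient flow, driven by its self-connection and by $P$. They combine a potential with Kramers' formula to infer connectivity from exit times. Their later work derives coupled phase and amplitude equations for interacting columns [6]. Related phase–amplitude models are used in dynamic causal modelling [7], and higher order normal forms are known to produce new effective interactions in oscillator networks [8].

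The multi-stability in [5] depends on the choice of $P$. The explicit example there is the polynomial $8v-\frac{40}{3}v^3+\frac{16}{5}v^5$. If $P$ is a sigmoid, the first order flow is monotone and has no well at positive amplitude. One must then turn to the second order cross term between $S$ and $P$, which Appendix A3 of [5] leaves as an unspecified function. Which pairs of sigmoids allow this term to create semi-stable states, and is the resulting flow still a gradient?

We show that the answer depends only on whether $S/P$ is constant. For the second order amplitude flow, under the assumptions stated below and with weights and frequencies free to be chosen, the following are equivalent:

1. $S$ and $P$ are not proportional.
2. Some network has two disjoint attracting sets.
3. Some four-population network with the CMC wiring has two linearly stable equilibria.
4. Networks approximate every inward-pointing flow on a ball of amplitudes, in the sense of Theorem 4.

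For example, $S(v)=P(v)=\tanh v$ never gives a multi-stable amplitude flow, whereas $S(v)=\tanh v$ and $P(v)=\tanh(1.01v)$ can give any finite number of coexisting states. In neither case is the flow a gradient in general.

Approximation of arbitrary dynamics is known for recurrent rate networks and for Lotka–Volterra systems, where the interaction matrix can be designed directly [9,10]. Networks of oscillators are also known to approximate input–output operators on finite time intervals [11]. The difficulty here is that averaging collapses the interconnections to a single antisymmetric matrix, so every influence of one amplitude on another comes with a prescribed reaction. Our results determine exactly when this constraint can be overcome. We know of no earlier statement of this dichotomy.

# Methods

The analysis has four steps. Proofs are given in the Appendix.

- Average the equations of motion to second order, with an error bound.
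- For proportional sigmoids, find coordinates in which the amplitude flow is conservative.
- For any other pair, construct a stable two-population circuit and use it as a building block.
- Add noise to the unaveraged equations and compare exit times in the two cases.

## Equations of motion

We use the model of [5] with $n$ populations, potentials $q_i$ and scaled currents $v_i=\dot q_i/\omega_i$:

$$\dot q_i=\omega_iv_i,\qquad \dot v_i=-\omega_iq_i+\varepsilon\omega_i\sum_jg_{ij}\,[S(q_j)+P(v_j)].\tag{1}$$

The two small parameters of [5] are taken in a fixed positive ratio, which is absorbed into $P$. The *power* of population $i$ is its squared amplitude $x_i=q_i^2+v_i^2$.

Throughout, $S$ and $P$ are *sigmoids*. By this we mean odd real-analytic functions $G$ with $G'>0$, with $G''<0$ on $(0,\infty)$, and with $G'''(0)<0$. Examples are $\tanh$, $\arctan$ and $\operatorname{erf}$, with any gain. A sigmoid enters the amplitude dynamics through

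$$\Phi_G(x)=\frac1\pi\iint_{q^2+v^2\le x}G'(v)\,dq\,dv,\qquad \Phi_G'(x)=\frac1{2\pi}\int_0^{2\pi}G'(\sqrt x\cos\theta)\,d\theta .$$

This function is analytic on a neighbourhood of $[0,\infty)$. It satisfies $\Phi_G(0)=0$, and $\Phi_G'>0>\Phi_G''$ on $[0,\infty)$. Its Taylor coefficient of $x^k$ is $2\binom{2k}{k}4^{-k}$ times the coefficient of $v^{2k-1}$ in $G$. Hence $\Phi_S/\Phi_P$ is constant near $0$ exactly when $S$ and $P$ are proportional.

## Adiabatic approximation

We assume that the frequencies are positive and Diophantine: $|k\cdot\omega|\ge c|k|^{-p}$ for some $c,p>0$ and all nonzero $k\in\mathbb Z^n$. Almost every frequency vector has this property.

First order averaging gives $\dot x_i\approx\varepsilon\omega_ig_{ii}\Phi_P(x_i)$, as in [5]. This drift has a fixed sign. For bounded weights, the powers can therefore stay in a fixed compact subset of $(0,\infty)^n$ for a time $\varepsilon^{-2}$ only if $g_{ii}=O(\varepsilon)$ (Appendix A1). Accordingly we put

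$$g_{ii}=\varepsilon r_i/\omega_i,\qquad \tau=\varepsilon^2t .$$

A *network* is a choice of $n$, $\omega$, $r$ and the off-diagonal weights. These are held fixed as $\varepsilon\to0$.

## Perturbation analysis

Define the antisymmetric matrix

$$K_{ij}=\frac{g_{ij}g_{ji}\,\omega_i\omega_j}{\omega_j^2-\omega_i^2}\quad(i\ne j),\qquad K_{ii}=0,$$

and the *amplitude flow* $dx/d\tau=F(x)$, where

$$F_i(x)=r_i\Phi_P(x_i)+\sum_jK_{ij}\big[\omega_i\Phi_S(x_i)\Phi_P'(x_j)+\omega_j\Phi_P(x_i)\Phi_S'(x_j)\big].\tag{2}$$

**Theorem 1.** *For every network there are smooth functions $Y^{(1)},Y^{(2)}$ of $(q,v)$ such that the corrected powers $Y=x+\varepsilon Y^{(1)}+\varepsilon^2Y^{(2)}$ satisfy*

$$dY/d\tau=F(Y)+O(\varepsilon)$$

*along solutions of Eq. 1, uniformly on bounded sets of states.*

We always consider $Y$ on a fixed ball of states, large enough that the sets of powers under discussion lie well inside it.

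## Dynamics of amplitude modulations

The coordinate

$$u_i=\int_1^{x_i}\frac{dy}{\Phi_P(y)}$$

maps $(0,\infty)$ onto $\mathbb R$. Write $\alpha=\Phi_S'$, $\beta=\Phi_P'$ and $\rho=\Phi_S/\Phi_P$, regarded as functions of this coordinate and applied componentwise to vectors. All three are positive, and $\alpha',\beta'<0$. Eq. 2 becomes

$$\frac{du_i}{d\tau}=r_i+\sum_jK_{ij}\big[\omega_i\rho(u_i)\beta(u_j)+\omega_j\alpha(u_j)\big].\tag{3}$$

An *attracting set* is a nonempty compact invariant subset of $[0,\infty)^n$ that uniformly attracts one of its relative neighbourhoods.

*Proportional sigmoids*

**Theorem 2.** *Suppose $S=cP$. For every network, Eq. 3 takes the volume-preserving form*

$$\frac{du}{d\tau}=r+A\beta(u),\qquad A_{ij}=\frac{c\,g_{ij}g_{ji}\,\omega_i\omega_j}{\omega_j-\omega_i}=-A_{ji},\quad A_{ii}=0.\tag{4}$$

*(a) If $r=-As^*$ for some $s^*\in\mathbb R^n$, then $du/d\tau=-A\nabla H$, with the strictly convex conserved Hamiltonian*

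$$H=\sum_i\big[s_i^*u_i-\log\Phi_P(x_i)\big].$$

*(b) Otherwise, some linear function $H=k\cdot u$ increases at a constant positive rate.*

*(c) Every attracting set of the amplitude flow contains $x=0$. In particular, no two attracting sets are disjoint.*

Eq. 4 is Volterra's conservative predator–prey system [12,13], with $\beta$ in place of the exponential. In an excitatory–inhibitory loop the slower rhythm is the predator. For two reciprocally connected populations with $s^*$ in the range of $\beta$, the level sets of $H$ are closed curves. The envelopes then oscillate periodically, which is impossible for a gradient flow.

*Non-proportional sigmoids*

The *CMC wiring* is the chain 1–2–3–4 of superficial pyramidal cells, spiny stellate cells, inhibitory interneurons and deep pyramidal cells. It has self-connections and reciprocal connections between neighbours.

**Theorem 3.** *Suppose $S$ and $P$ are not proportional. There is a network with the CMC wiring whose amplitude flow has two linearly stable equilibria. At one, all four powers are positive. At the other, $x_1=x_4=0$ and $x_2,x_3>0$. The equilibria have disjoint neighbourhoods that $Y$ never leaves under Eq. 1, for all sufficiently small $\varepsilon$.*

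*If $S'''(0)/S'(0)>P'''(0)/P'(0)$, each reciprocal connection can be chosen excitatory in one direction and inhibitory in the other.*

The pyramidal populations, which dominate the EEG, can thus be either quiet or oscillating under the same connectivity. The last condition holds for $S(v)=\tanh v$ and $P(v)=\tanh(cv)$ with any $c>1$.

**Theorem 4.** *Suppose $S$ and $P$ are not proportional. Let $f$ be a smooth vector field on a closed ball $D\subset(0,\infty)^m$ that points strictly inward on the boundary, and let $\eta>0$. There are a network with $n\ge m$ populations and a compact set $N\subset(0,\infty)^n$ with the following properties.*

*(a) $N$ has nonempty interior, is forward invariant under $F$, and projects onto $D$ in the first $m$ coordinates.*

*(b) For all sufficiently small $\varepsilon$, every solution of Eq. 1 with $Y(0)\in N$ has $Y\in N$ at all later times, and $y=(Y_1,\dots,Y_m)$ satisfies*

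$$|dy/d\tau-f(y)|<\eta\qquad\text{for all }\tau\ge0 .$$

*The same inequality holds for the amplitude flow on $N$.*

**Corollary.** *For non-proportional sigmoids, there are networks whose amplitude flows have arbitrarily many disjoint attracting sets. There is also a network with two disjoint cross-sections in the space of powers such that, for all sufficiently small $\varepsilon$, every infinite binary sequence is the itinerary of $Y$ through these sections for some solution of Eq. 1.*

## Noise and exit times

Add independent white noises of amplitude $\sigma>0$ to the equations for the $v_i$ in Eq. 1. Let $t_D$ be the first time, in the original units, at which the powers leave a set $D$.

**Theorem 5.** *(a) Suppose $S$ and $P$ are proportional. For every network and compact $D\subset(0,\infty)^n$ there is $C$ such that, from every initial state,*

$$\mathbb E\,t_D\le C\sigma^{-2}\qquad\text{whenever } C\varepsilon^3\le\sigma^2\le1/C .$$

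*(b) Let $x^*$ be a linearly stable equilibrium of an amplitude flow, such as either equilibrium of Theorem 3, and let $D$ be a neighbourhood of $x^*$. There is $c>0$ such that, from every initial state with powers $x^*$,*

$$\mathbb E\,t_D\ge c\,\varepsilon^{-2}\exp(c\,\varepsilon^2/\sigma^2)\qquad\text{whenever }\varepsilon\le c,\ \sigma\le c\varepsilon .$$

Both bounds apply when $\varepsilon^{3/2}\ll\sigma\ll\varepsilon$. In this range, proportional sigmoids rule out a Kramers law for states in which all populations oscillate. Up to a constant factor, such a state lasts no longer than it would in uncoupled populations.

# Discussion

For sigmoid couplings, the second order amplitude flow is either conservative for every connectivity or universal as the network varies. The mechanism can be read from the divergence of Eq. 3, which is $\sum_{i,j}K_{ij}\omega_i\rho'(u_i)\beta(u_j)$. Contraction requires $\rho'\neq0$, that is, two couplings that saturate differently. Theorems 3 and 4 show that any such difference suffices.

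Cowan obtained Volterra-type Hamiltonian dynamics for neural activities by assuming antisymmetric synaptic weights [14]. In Theorem 2 the weights are arbitrary, and the antisymmetry comes from the frequency differences. The proof of Theorem 4 follows the familiar strategy of realizing a vector field through auxiliary variables [9,10], and it uses the approximation argument of [15]. Its main additional ingredient is a stable pair of populations whose static response has both signs (Lemma 1). Theorem 5(a) is in the spirit of known exit time bounds for incompressible drifts [16].

The results bear on model inversion. Eq. 2 depends on the interconnections only through the loop gains $g_{ij}g_{ji}$, and it is linear in these gains and in $r$. At this order, amplitude drift cannot separate the two directions of a connection. Exponentially long dwell times of fully oscillating states, in the regime of Theorem 5, would be evidence that $S$ and $P$ differ in shape.

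There are several limitations. We have assumed weak coupling, non-resonant frequencies and, as in [5], odd coupling functions that share one connectivity matrix. Theorem 2 concerns the second order flow, so higher order terms might still create attractors on longer time scales. The constructions use widely separated frequencies and weights, and self-connections of both signs. Theorem 4 also places no restriction on the signs of the other weights. We have not estimated how small $\varepsilon$ must be, or whether physiological parameters lie in the regions found here.

# Appendix

## A1. Cross coupling: proof of Theorem 1

Put $E_j=S(q_j)+P(v_j)$. Differentiation along Eq. 1 is the operator $L=L_0+\varepsilon L_1+\varepsilon^2L_2$, where

$$L_0=\sum_i\omega_i(v_i\partial_{q_i}-q_i\partial_{v_i}),\qquad L_1=\sum_{i\ne j}\omega_ig_{ij}E_j\partial_{v_i},\qquad L_2=\sum_ir_iE_i\partial_{v_i}.$$

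Let $\langle\cdot\rangle$ denote the average over all phases. If $\psi$ is smooth on an open set invariant under phase rotations, and $\langle\psi\rangle=0$, then $L_0\chi=\psi$ has a smooth solution. Indeed, the Fourier components of $\psi$ and their Cartesian derivatives decay faster than any power of $|k|$, locally uniformly. By the Diophantine condition they can be divided by $k\cdot\omega$ and summed.

Green's theorem gives $\langle\partial_v\psi\rangle=\frac{d}{dx}2\langle v\psi\rangle$ for a function $\psi$ of one population. Together with oddness, it also gives

$$\langle E_j\rangle=0,\qquad 2\langle q_jE_j\rangle=\Phi_S(x_j),\qquad 2\langle v_jE_j\rangle=\Phi_P(x_j).$$

*First order.* For $i\ne j$, let $a=a_{ij}(q_j,v_j)$ solve

$$(L_0^2+\omega_i^2)a=\omega_i^2E_j,$$

and put $b=b_{ij}=L_0a/\omega_i$. The divisors $\omega_i^2-k^2\omega_j^2$ are bounded away from zero, so $a$ and $b$ are smooth and odd. Since $L_0b=\omega_i(E_j-a)$, we have $L_0(q_ia+v_ib)=\omega_iv_iE_j$. Therefore

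$$Y_i^{(1)}=-2\sum_{j\ne i}g_{ij}(q_ia_{ij}+v_ib_{ij})$$

satisfies $L_0Y_i^{(1)}+L_1x_i=0$.

*Second order.* Apply $L_1$ to the $j$th summand and average.

The derivative in $v_i$ produces multiples of $\langle E_kb\rangle$. These vanish for $k\neq j$ by oddness. They vanish for $k=j$ because $2\omega_iE_jb=L_0(a^2+b^2)$.

The derivative in $v_j$ produces multiples of $\langle E_k(q_i\partial_{v_j}a+v_i\partial_{v_j}b)\rangle$. Only $k=i$ survives the average over phase $i$, and it contributes

$$-g_{ij}g_{ji}\,\omega_j\big[\Phi_S(x_i)\langle\partial_{v_j}a\rangle+\Phi_P(x_i)\langle\partial_{v_j}b\rangle\big].\tag{A1}$$

The operator $L_0$ is skew-symmetric under the average, and $L_0^2$ multiplies $q_j$ and $v_j$ by $-\omega_j^2$. Testing the equation for $a$ against these two functions gives

$$2\langle v_ja\rangle=\frac{\omega_i^2\,\Phi_P(x_j)}{\omega_i^2-\omega_j^2},\qquad 2\langle v_jb\rangle=\frac{\omega_j}{\omega_i}\,2\langle q_ja\rangle=\frac{\omega_i\omega_j\,\Phi_S(x_j)}{\omega_i^2-\omega_j^2}.$$

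Differentiating in $x_j$ shows that Eq. A1 is the $j$th term of the sum in Eq. 2. Also $\langle L_2x_i\rangle=r_i\Phi_P(x_i)$. We can therefore solve

$$L_0Y_i^{(2)}=F_i(x)-L_1Y_i^{(1)}-L_2x_i .$$

Then $LY=\varepsilon^2F(x)+O(\varepsilon^3)$. Since $F$ is smooth on a neighbourhood of the closed orthant, $F(x)=F(Y)+O(\varepsilon)$. ∎

*The size of the self-connections.* If the $g_{ii}$ are merely bounded, include them in $L_1$. A first order correction $\chi_i$ then gives

$$L(x_i+\varepsilon\chi_i)=\varepsilon\omega_ig_{ii}\Phi_P(x_i)+O(\varepsilon^2),$$

uniformly for bounded weights. Integrating over a time $\varepsilon^{-2}$ spent in a compact subset of $(0,\infty)^n$ gives $g_{ii}=O(\varepsilon)$.

## A2. Proportional sigmoids: proof of Theorem 2

Here $\rho=c$ and $\alpha=c\beta$. Eq. 3 thus reduces to Eq. 4, with $A_{ij}=c(\omega_i+\omega_j)K_{ij}$. Its divergence vanishes because $A_{ii}=0$.

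Since $d\log\Phi_P(x_i)/du_i=\beta(u_i)$, we have $\nabla H=s^*-\beta(u)$. Together with $\beta'<0$ and the antisymmetry of $A$, this proves (a). If $r$ is not in the range of $A$, there is $k\in\ker A^{\mathsf T}$ with $k\cdot r>0$. This proves (b).

For (c), note that the flow is complete, because $|F_i|\le Cx_i$. Each open face of the orthant is invariant. On such a face the flow again has the form of Eq. 4, with $r$ shifted by a constant, so it preserves volume in the $u$ coordinates of that face.

Suppose an attracting set $\mathcal A$ omits $0$. Choose an open face $\mathcal F$ of least dimension that meets $\mathcal A$. This dimension is positive. By minimality, $\mathcal A_0=\mathcal A\cap\overline{\mathcal F}$ is a compact subset of $\mathcal F$. Since $\overline{\mathcal F}$ is closed and invariant, $\mathcal A_0$ uniformly attracts a relatively compact open neighbourhood $U$ in $\mathcal F$.

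The open set $U\setminus\mathcal A_0$ is nonempty, so $\mathcal A_0$ has a neighbourhood of strictly smaller volume than $U$. The flow eventually maps $U$ into this neighbourhood, contradicting preservation of volume. ∎

## A3. A stable pair of populations

In A3–A5 the sigmoids are not proportional, and a dot denotes $d/d\tau$.

For Diophantine $\omega$, every $r$ and every antisymmetric $K$ comes from a network: choose

$$g_{ij}g_{ji}=K_{ij}\frac{\omega_j^2-\omega_i^2}{\omega_i\omega_j},\tag{A2}$$

with both weights zero when $K_{ij}=0$. At fixed $r$ and $K$, Eq. 2 depends smoothly on $\omega\in[0,\infty)^n$. We will design amplitude flows using zero or repeated frequencies. At the end we move to nearby positive Diophantine frequencies, keeping $r$ and $K$ fixed. Only then is $\varepsilon$ chosen.

Consider two populations with coordinates $w=(w_1,w_2)$, frequencies $(\Omega,1)$ and $K_{12}=\kappa\in\{\pm1\}$. Eq. 3 reads $\dot w=Z(w)$, where

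$$Z_1=r_1+\kappa[\Omega\rho(w_1)\beta(w_2)+\alpha(w_2)],\qquad Z_2=r_2-\kappa[\rho(w_2)\beta(w_1)+\Omega\alpha(w_1)].$$

Connect this pair to populations of frequency zero with coordinates $u$, and put $s=\beta(u)$. Let the two-row matrix $W$ hold the entries of $K$ whose row belongs to the pair and whose column belongs to $u$. Eq. 3 becomes

$$\dot w=Z(w)+\Delta(w)Ws,\qquad \dot u=r-W^{\mathsf T}\zeta(w),\tag{A3}$$

where $\Delta=\operatorname{diag}(\Omega\rho(w_1),\rho(w_2))$ and $\zeta=(\Omega\alpha(w_1),\alpha(w_2))$. Here $r$ denotes the free self-connection parameters of the zero-frequency populations.

**Lemma 1.** *One can choose $\Omega>1$, $\kappa$, $r_1$ and $r_2$ so that $Z$ has a linearly stable zero $w^*$ with the following properties. For small $I\in\mathbb R^2$, let $h(I)$ be the nearby zero of $Z+\Delta I$, and expand*

$$\Psi(I):=\zeta(h(I))-\zeta(w^*)=TI+Q(I)+O(|I|^3),$$

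*with $Q$ homogeneous quadratic. Then*

$$T_{11}<0<T_{22},\qquad \kappa T_{21}<0<\kappa T_{12},\qquad \det T>0,\qquad Q\ne0 .$$

*Proof.* The ratio $\Phi_S/\Phi_P$ is analytic and nonconstant near $x=0$. We can therefore choose $w_2^*$ so that $\rho'$ does not vanish on $(-\infty,w_2^*]$. Let $\kappa$ be its sign there. On this half-line, $\rho$ and $\beta$ lie between positive constants. The ratio $\rho'/\alpha'=(\Phi_S/\Phi_P)'/\Phi_S''$ is bounded, and $\rho'\to0$ at $-\infty$.

For any $w_1^*\le w_2^*$, choose $r_1,r_2$ so that $Z(w^*)=0$. With subscripts denoting evaluation at $w_1^*$ and $w_2^*$, the Jacobian is

$$J=\kappa\begin{pmatrix}\Omega\rho_1'\beta_2&\Omega\rho_1\beta_2'+\alpha_2'\\-\rho_2\beta_1'-\Omega\alpha_1'&-\rho_2'\beta_1\end{pmatrix}.$$

Consequently

$$\det J\ge\Omega|\alpha_1'|\Big(\Omega\rho_1|\beta_2'|-\Big|\frac{\rho_1'}{\alpha_1'}\Big|\,|\rho_2'|\beta_1\beta_2\Big),\qquad \operatorname{tr}J=\Omega|\rho_1'|\beta_2-|\rho_2'|\beta_1 .$$

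First take $\Omega$ so large that the determinant is positive for all $w_1^*\le w_2^*$. Then take $w_1^*$ so negative that the trace is negative. The zero $w^*$ is now linearly stable.

Implicit differentiation gives $T=-D\zeta(w^*)J^{-1}\Delta(w^*)$, where $-D\zeta$ and $\Delta$ are positive diagonal matrices. The signs of $T$ follow from $J_{11}>0>J_{22}$, from $\kappa J_{12}<0<\kappa J_{21}$, and from $\det J>0$.

Finally, the equilibrium relation gives

$$I_1=-\frac{r_1+\kappa\alpha(w_2)}{\Omega\rho(w_1)}-\kappa\beta(w_2),\qquad \frac{\partial^2I_1}{\partial w_1\partial w_2}(w^*)=\frac{\kappa\rho_1'\alpha_2'}{\Omega\rho_1^2}\ne0 .$$

Each $\zeta_a$ is a function of $w_a$ alone, with nonzero derivative. Thus $\Psi^{-1}$ has a nonzero mixed second derivative at $0$, which implies $Q\neq0$. ∎

## A4. The canonical microcircuit: proof of Theorem 3

We first record how invariance passes to Eq. 1. Call a compact set $N=\{p_1\le0,\dots,p_k\le0\}$ a *trap* for a vector field $X$ if the $p_j$ are smooth near $N$ and $X\cdot\nabla p_j<0$ at every point of $N$ where $p_j=0$.

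By compactness, a trap for $X$ is a trap for all uniformly close fields. For the same reason, it cannot be left by a $C^1$ curve whose velocity is sufficiently close to $X$. Theorem 1 therefore shows that, for small $\varepsilon$, the corrected powers $Y$ never leave a trap for $F$.

Let populations 2 and 3 be the pair of Lemma 1, and give populations 1 and 4 frequency zero. In Eq. A3 take $W=\delta W_0$, where $W_0=\operatorname{diag}(1,\kappa\lambda)$ and $\delta,\lambda>0$. Then

$$M:=W_0^{\mathsf T}TW_0=\begin{pmatrix}-|T_{11}|&\lambda|T_{12}|\\-\lambda|T_{21}|&\lambda^2T_{22}\end{pmatrix},\qquad\det M>0 .$$

Let $\beta_0=\Phi_P'(0)$ and $s^0=(\beta_0,\beta_0)$. Define $u^*=(u_1^*,u_4^*)$ by $\beta(u_1^*)=\beta_0-\lambda^{3/2}$ and $u_4^*=0$, and put $s^*=\beta(u^*)$. As $\lambda\to0$, we have $|\beta'(u_1^*)|=|\Phi_P''|\,\Phi_P\sim\beta_0\lambda^{3/2}$. Since $\lambda^2\ll\lambda^{3/2}\ll\lambda$, we can fix $\lambda$ so small that:

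- both components of $M(s^0-s^*)$ are positive;
- the matrix $M^*=M\operatorname{diag}|\beta'(u^*)|$ has negative trace and positive determinant.

Set $r=W^{\mathsf T}\zeta(h(Ws^*))$.

*The oscillating state.* The point $(u^*,h(Ws^*))$ is an equilibrium. Its Jacobian is

$$\begin{pmatrix}0&-W^{\mathsf T}D\zeta\\ \Delta W\operatorname{diag}\beta'(u^*)&J+O(\delta)\end{pmatrix}.$$

As $\delta\to0$, two eigenvalues converge to those of $J$. By the Schur complement formula, the characteristic polynomial evaluated at $\delta^2\nu$ and divided by $\delta^4$ converges locally uniformly to $\det J\cdot\det(\nu-M^*)$. The other two eigenvalues, divided by $\delta^2$, therefore converge to those of $M^*$. All four have negative real part for small $\delta$.

*The quiet state.* Use the coordinates $(x_1,x_4,w)$. The point $(0,0,h(Ws^0))$ is an equilibrium with a block triangular Jacobian. One block is $J+O(\delta)$. The other is diagonal, and its entries are the components of

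$$\beta_0W^{\mathsf T}[\Psi(Ws^*)-\Psi(Ws^0)]=-\beta_0\delta^2M(s^0-s^*)+O(\delta^3).$$

These are negative for small $\delta$.

Fix such a $\delta$ and move to nearby positive Diophantine frequencies. Both equilibria persist and remain linearly stable. The second stays on the invariant face $x_1=x_4=0$. Small sublevel sets of quadratic Lyapunov functions give disjoint traps around them.

Lastly, $\Phi_G(x)=G'(0)x+G'''(0)x^2/8+O(x^3)$. The inequality in the theorem thus gives $\kappa=1$. Then $K_{21},K_{23},K_{34}>0$, and in each of these entries the first index has the higher frequency. By Eq. A2, all three loop gains are negative. ∎

## A5. Arbitrary amplitude dynamics: proof of Theorem 4

We use the following elementary form of fast–slow reduction twice.

**Lemma 2.** *Let $N$ be a trap for $f$. Consider a family of smooth systems $\dot z=X_\delta(z,w)$, $\dot w=Z_\delta(z,w)$ and smooth maps $h_\delta(z)$. Fix an inner product on the $w$ variables and $R_0>0$. Suppose that, uniformly for $z\in N$ and $|w-h_\delta(z)|\le R_0$:*

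1. *$X_\delta(z,h_\delta(z))\to f(z)$ as $\delta\to0$;*
2. *$(w-h_\delta)\cdot Z_\delta\le-\lambda_\delta|w-h_\delta|^2$;*
3. *$\|\partial_wX_\delta\|\le a_\delta$ and $\|Dh_\delta\|\le b_\delta$.*

*Suppose these constants are positive and $(1+a_\delta)b_\delta/\lambda_\delta\to0$. Then, for small $\delta$, a tube $\{z\in N,\ |w-h_\delta(z)|\le R_\delta\}$ of positive radius is a trap, and $X_\delta-f\to0$ uniformly on these tubes.*

*Proof.* Put $C=1+\max_N|f|$ and $R_\delta=2Cb_\delta/\lambda_\delta$, which tends to $0$. On the tube, $|X_\delta-f|\le o(1)+a_\delta R_\delta\to0$. For small $\delta$, the strict inequalities defining the trap $N$ are thus preserved, and $|X_\delta|\le C$. Where $|w-h_\delta|=R_\delta$, the time derivative of $|w-h_\delta|$ is at most $-\lambda_\delta R_\delta+Cb_\delta<0$. ∎

Express $f$ in the $u$ coordinates, and let $N_0$ be the trap corresponding to $D$. We first reproduce $f$ in a larger system that is quadratic in $\beta(u)$. We then build that system from copies of the stable pair.

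*A5.1 Reduction to a quadratic system*

Choose a $2\times2$ matrix $B$ with positive definite symmetric part such that $\Gamma(\xi)=B\xi+Q(\xi)$ has nonconstant Jacobian determinant. This is possible because the linear part of that determinant is $\det B\cdot\operatorname{tr}(B^{-1}DQ(\xi))$, where $Q\ne0$ and $B^{-1}$ ranges over an open set.

The analytic local inverse $\gamma$ of $\Gamma$ at $0$ is not a polynomial. Otherwise $(\det D\Gamma\circ\gamma)\det D\gamma=1$ would be an identity between polynomials, and both factors would be constant. Let $\gamma_a$ be a non-polynomial component.

Fix a small $d>0$. Consider the functions $s\mapsto\gamma_a(\ell(s))$, where $\ell:\mathbb R^m\to\mathbb R^2$ is affine and $|\ell|<d$ on $\beta(N_0)$. Their span is dense in $C(\beta(N_0))$, by the argument of [15], which we recall. For each $k$ there are a point $\xi_0$ with $|\xi_0|<d$ and a direction $e$ with $\partial_e^k\gamma_a(\xi_0)\neq0$. The $k$th difference quotients in $t$ of $\gamma_a(\xi_0+t(p\cdot s)e)$ at $t=0$ converge uniformly to a nonzero multiple of $(p\cdot s)^k$. Such powers span the polynomials.

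We can therefore approximate $f$ uniformly on $N_0$ by a field

$$\tilde f(u)=\sum_{\nu=1}^lC_\nu\gamma\big(\ell_\nu(\beta(u))\big),$$

with $m\times2$ matrices $C_\nu$, so closely that $N_0$ is a trap for $\tilde f$. Introduce variables $u^\nu\in\mathbb R^2$, put $\xi^\nu=\beta(u^\nu)-\beta(0)$ componentwise, and consider

$$\dot u=\sum_\nu C_\nu\xi^\nu,\qquad \dot u^\nu=\Lambda\big[\Gamma(\xi^\nu)-\ell_\nu(\beta(u))\big].\tag{A4}$$

At $u^\nu=0$ the Jacobian of $u^\nu\mapsto\Gamma(\xi^\nu)$ is $\beta'(0)B$. Its symmetric part is negative definite, and remains uniformly so on some ball of radius $2R_0$. This radius does not depend on $d$. Take $d$ small enough at the outset that the equilibria $\xi^\nu=\gamma(\ell_\nu)$ satisfy $|u^\nu|\le R_0$.

Lemma 2 now applies as $\Lambda\to\infty$, with $a_\delta,b_\delta$ fixed and $\lambda_\delta$ proportional to $\Lambda$. Fix a large $\Lambda$. We obtain a trap $N_1$ for Eq. A4 on which $\dot u$ is as close to $f(u)$ as we wish.

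Collect all $m+2l$ variables into $z$, and now write $s=\beta(z)$. Eq. A4 has the form

$$\dot z=b+Ms+\sum_\nu W_\nu^{\mathsf T}Q(W_\nu s)\tag{A5}$$

for some vector $b$ and matrix $M$. Here $W_\nu$ is $\Lambda^{1/3}$ times the coordinate projection onto the $\nu$th pair of variables.

*A5.2 Realization by a network*

Every real square matrix is a finite sum of matrices $W^{\mathsf T}TW$. To see this, first let $W$ have a single nonzero row $p^{\mathsf T}$. This gives $T_{11}pp^{\mathsf T}$ or $T_{22}pp^{\mathsf T}$. These have opposite signs, so their sums give all symmetric matrices. If $W$ has rows $p^{\mathsf T}$ and $\tilde p^{\mathsf T}$, the antisymmetric part of $W^{\mathsf T}TW$ is

$$\tfrac12(T_{12}-T_{21})(p\tilde p^{\mathsf T}-\tilde pp^{\mathsf T}).$$

Since $T_{12}\neq T_{21}$, sums of these give every antisymmetric part.

Choose finitely many two-row matrices $U_k$ and $V_j$ with

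$$\sum_kU_k^{\mathsf T}TU_k=-M,\qquad 2\sum_jV_j^{\mathsf T}TV_j=-\sum_\nu W_\nu^{\mathsf T}TW_\nu .$$

Let $z$ be the coordinates of zero-frequency populations. Attach one copy of the pair of Lemma 1 for each matrix $W$ in the list

$$-\delta W_\nu,\qquad \delta V_j,\qquad-\delta V_j,\qquad\delta^{3/2}U_k .$$

Multiply all entries of $K$, and the self-connections of the pairs, by $\delta^{-3}$. With a suitable choice of the remaining self-connections, Eq. A3 gives

$$\dot w^W=\delta^{-3}\big[Z(w^W)+\Delta(w^W)Ws\big],\qquad \dot z=b-\delta^{-3}\sum_WW^{\mathsf T}\big[\zeta(w^W)-\zeta(w^*)\big].$$

On the graph $w^W=h(Ws)$, the second equation is $\dot z=b-\delta^{-3}\sum_WW^{\mathsf T}\Psi(Ws)$. Expand $\Psi$ using Lemma 1:

- The terms of order $\delta^{-1}$ cancel, by the choice of the $V_j$.
- The quadratic terms from $\delta V_j$ and $-\delta V_j$ cancel each other.
- The quadratic terms from $-\delta W_\nu$ give $W_\nu^{\mathsf T}Q(W_\nu s)$.
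- The linear terms from $\delta^{3/2}U_k$ add up to $Ms$.

All other terms are $O(\delta)$. The field on the graph thus converges uniformly on $N_1$ to Eq. A5.

On each pair, use an inner product in which $J$ has negative definite symmetric part. The hypotheses of Lemma 2 then hold with $\lambda_\delta=c\delta^{-3}$, $a_\delta=C\delta^{-2}$ and $b_\delta=C\delta$, so that $(1+a_\delta)b_\delta/\lambda_\delta=O(\delta^2)$. For small $\delta$ we obtain a trap $N$, which is a tube over $N_1$.

Finally, move to nearby positive Diophantine frequencies and return to the $x$ coordinates. The set $N$ remains a trap. It has nonempty interior, projects onto $D$, and contains a continuous graph over $D$. Each approximation was arbitrarily accurate, so we may assume that the first $m$ components of $F$ are within $\eta/2$ of $f$ on $N$. Theorem 1 and the invariance of traps complete the proof. ∎

*A5.3 Proof of the Corollary*

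Choose $f$ with the desired number of disjoint trapping balls inside $D$. For small $\eta$, the parts of $N$ above these balls are disjoint traps for $F$. The flow maps each into its interior, so each contains an attracting set.

For the second statement we use stretching along paths, as in [17]. Take $m=3$, and let $f$ have Smale's horseshoe as a return map to a transverse planar section. Thus a square $\Sigma$ in the section contains disjoint closed horizontal strips $\Sigma_0,\Sigma_1$. Each strip returns strictly between the vertical lines bounding $\Sigma$, with one horizontal edge strictly above $\Sigma$ and the other strictly below.

For small $\eta$ and $\varepsilon$, Gronwall's inequality and transversality give a continuous return map of Eq. 1 on the states with $Y\in N$ and $y\in\Sigma_0\cup\Sigma_1$. Its $y$ component satisfies the same strict inequalities.

Call a path of states with $Y\in N$ *crossing* if $y$ runs within $\Sigma$ from bottom to top. Crossing paths exist for two reasons. First, $N$ contains a graph over $D$. Second, at fixed phases the map $x\mapsto Y$ is $C^1$-close to the identity near $N$, so it has a continuous inverse on $N$.

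For either $j$, every crossing path has a closed subpath over $\Sigma_j$ whose image, suitably oriented, is again crossing. Given a binary sequence, repeat this selection. The resulting nested compact intervals have a common point, and its solution has the prescribed itinerary. ∎

## A6. Exit times: proof of Theorem 5

The generator of the noisy model is $\mathcal L=L+\frac{\sigma^2}2\nabla_v^2$. For a function $V(x)$, the identity $\langle v_i^2\rangle=x_i/2$ gives

$$\big\langle\tfrac12\nabla_v^2V\big\rangle=\mathcal NV,\qquad \mathcal N=\sum_i(x_i\partial_{x_i}^2+\partial_{x_i})=\sum_i(a_i\partial_{u_i}^2+b_i\partial_{u_i}).$$

The coefficients $a_i>0$ and $b_i$ are smooth on the open orthant.

*(a)* Let $H$ be the function in Theorem 2(a) or 2(b), and put $V=e^{\lambda H}$ with $\lambda>0$. Then $F\cdot\nabla V\ge0$. With subscripts on $H$ denoting $u$ derivatives,

$$\mathcal NV=\lambda V\sum_i\big(\lambda a_iH_i^2+b_iH_i+a_iH_{ii}\big).$$

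This is positive on $D$ for large $\lambda$. In the linear case, this holds because $\nabla H$ is a nonzero constant. In the Hamiltonian case, it holds because $H_{ii}>0$ and $\lambda a_iH_i^2+b_iH_i\ge-b_i^2/(4\lambda a_i)$. Fix $\lambda$ and $c_0>0$ with $\mathcal NV\ge2c_0$ on $D$.

Solve $L_0\chi=\mathcal NV-\frac12\nabla_v^2V$ as in A1. By Theorem 1, for states with powers in $D$,

$$\mathcal L\big[V(Y)+\sigma^2\chi\big]\ge\sigma^2\mathcal NV(x)-C_1(\varepsilon^3+\varepsilon\sigma^2+\sigma^4).$$

If $C$ is large, the right-hand side is at least $c_0\sigma^2$ throughout the stated range. The test function is uniformly bounded on these states. Dynkin's formula therefore gives $\mathbb E\,t_D\le C\sigma^{-2}$.

*(b)* Choose a positive definite quadratic form $V$ in $x-x^*$ and constants $a,V_0>0$ such that $F\cdot\nabla V\le-2aV$ on $\{V\le2V_0\}$. Take $V_0$ so small that the part of this set in the closed orthant lies in $D$. Write $\tilde V=V(Y)$. For small $\varepsilon$, the process $\tilde V$ starts below $V_0/2$ and must reach $V_0$ before the powers leave $D$. Until then,

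$$\mathcal L\tilde V\le-2a\varepsilon^2\tilde V+C_1(\varepsilon^3+\sigma^2),\qquad|\nabla_v\tilde V|^2\le C_1\tilde V .$$

Put $\theta=2a\varepsilon^2/(C_1\sigma^2)$. Take $c$ so small that $C_1(\varepsilon^3+\sigma^2)\le a\varepsilon^2V_0/2$ in the stated range. Using $te^{-t}\le1$, we obtain

$$\mathcal Le^{\theta\tilde V}\le a\varepsilon^2\theta\,(V_0/2-\tilde V)\,e^{\theta\tilde V}\le a\varepsilon^2e^{\theta V_0/2}.$$

If $\mathbb E\,t_D$ is infinite there is nothing to prove. Otherwise, Dynkin's formula at the time when $\tilde V$ first reaches $V_0$ gives

$$\mathbb E\,t_D\ge\frac{e^{\theta V_0/2}-1}{a\varepsilon^2}.$$

After decreasing $c$, this is the stated bound. ∎
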